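# A SHORT ERROR ANALYSIS FOR REGULARIZED REGRESSION UNDER THE MAXIMUM CORRENTROPY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bounds of Li and Dai for regularized regression with the correntropy loss in a reproducing kernel Hilbert space. A pointwise inequality shows that the estimator almost minimizes the regularized least squares objective. Since the square loss is homogeneous, a single finite net then controls the sample error on the whole space. The penalty absorbs both errors, so no iteration is needed. The resulting inequality implies all three theorems of Li and Dai, under weaker conditions on the scale parameter.

*2020 Mathematics Subject Classification.* 68Q32, 62G08, 41A25.

*Key words and phrases.* Correntropy, regularized regression, oracle inequality, covering number, reproducing kernel Hilbert space.

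## 1. Introduction

Least squares fits a function to noisy data by minimizing the average squared residual. In learning theory, the data $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are drawn independently from an unknown distribution $\rho$ on $\mathcal Z=\mathcal X\times[-M,M]$, where $\mathcal X$ is a compact metric space and $M>0$. The goal is to approximate the regression function $f_\rho(x)=\mathbb E(y\mid x)\in[-M,M]$ in the norm $\|\cdot\|_\rho$ of $L^2(\rho_{\mathcal X})$, where $\rho_{\mathcal X}$ is the marginal of $\rho$. We write

$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

A few large residuals can dominate this average. The maximum correntropy criterion for regression (MCCR) therefore replaces the square by a bounded, non-convex loss. Feng et al. [2] analyzed MCCR on compact hypothesis spaces, and Lv and Fan [5] studied it with Gaussian kernels. Li and Dai [4] treated the regularized algorithm with a general Mercer kernel, which is our subject.

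**Definition 1.** For a scale parameter $\sigma>0$, the correntropy loss of a residual $r$ and the associated empirical risk are

$$l_\sigma(r)=\sigma^2\big(1-e^{-r^2/\sigma^2}\big),\qquad \mathcal E^\sigma_{\mathbf z}(f)=\frac1m\sum_{i=1}^m l_\sigma(y_i-f(x_i)).$$

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $\mathcal X$, with closed unit ball $B_1$. Put $C_K=\sup_x\sqrt{K(x,x)}$, so that $\|f\|_\infty\le C_K\|f\|_K$.

**Definition 2.** For $\lambda>0$, a regularized MCCR estimator is any

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\big\{\mathcal E^\sigma_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.1}$$

A minimizer exists. Indeed, projection onto the span of the $K(\cdot,x_i)$ does not increase the objective, which is continuous and coercive on that span.

**Definition 3.** The regularization error is

$$D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\},$$

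and $f_\lambda$ denotes the function attaining it.

**Definition 4.** The covering number $\mathcal N(B_1,\eta)$ is the least size of a subset of $B_1$ that is an $\eta$-net of $B_1$ in the norm $\|\cdot\|_\infty$.

As in [4], we use the capacity condition

$$\log\mathcal N(B_1,\eta)\le C_q\eta^{-q}\quad\text{for all }\eta>0,\tag{1.2}$$

with $q>0$, and the approximation condition

$$D(\lambda)\le C_\beta\lambda^\beta\quad\text{for all }\lambda>0,\tag{1.3}$$

with $0<\beta\le1$. Throughout, $0<\delta<1$. The results of Li and Dai are the following, the last being their sharpest rate.

**Theorem A** ([4, Theorem 1]). *Assume (1.2). Let $M/\sqrt\lambda\ge1$, $1/m\le\lambda\le1$, $\sigma>1$ and $\sigma\ge C_1M\lambda^{-1/2}m^{\frac1{2(1+q)}}(\log\frac2\delta)^{-1/2}$. With confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le C_2\Big(\frac{M^2}{\lambda}m^{-\frac1{1+q}}+D(\lambda)+\frac{D(\lambda)^2}{\lambda^2\sigma^2}\Big)\log\frac2\delta,$$

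*where $C_1,C_2$ do not depend on $m,\sigma,\lambda$.*

**Theorem B** ([4, Theorem 2]). *Assume (1.2) and (1.3) with $\beta<1$. Let $\lambda=m^{-\frac1{(1+q)(1+\beta)}}$ and $\sigma=m^{\frac{2-\beta}{2(1+q)(1+\beta)}}$. With confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=O\big(m^{-\frac\beta{(1+q)(1+\beta)}}\big).$$

**Theorem C** ([4, Theorem 3]). *Assume (1.2) and (1.3) with $\beta<1$. Let $0<\alpha<\frac1{1+q}$, $\lambda=m^{\alpha-\frac1{1+q}}$ and $\sigma\ge m^{\frac1{1+q}}$. With confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\,m^{\alpha-\frac\beta{1+q}}\Big(\log\frac2\delta+\log\frac2\alpha\Big)^{2/\alpha},$$

*where $C$ does not depend on $m,\delta$.*

Several exponents are corrupted in the copy of [4] available to us. For example, $\sigma$ appears as a negative power of $m$ although the proofs require $\sigma\ge1$, and the bound of Theorem 3 grows with $m$. In Theorem B we have corrected only the sign in the exponent of $\sigma$. In Theorems A and C we have restored the exponents from the proofs. On a ball of radius $R\ge1$, inequalities (2.5) and (2.11) of [4] lead to the requirement $\sigma\ge C_1Rm^{\frac1{2(1+q)}}(\log\frac2\delta)^{-1/2}$. To recover Theorems A and C we shall need only its weakest case, $R=1$:

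$$\sigma\ge C_1m^{\frac1{2(1+q)}}\Big(\log\frac2\delta\Big)^{-1/2},\qquad C_1>0\text{ arbitrary but fixed}.\tag{1.4}$$

The proof in [4] compares the population correntropy and least squares risks, bounds two sample errors separately, and establishes a ratio inequality on each ball. For Theorem C it then shrinks the ball repeatedly, by the iteration technique of [8] (see also [10]), and treats small $m$ separately.

Other methods are known for related problems. Steinwart, Hush and Scovel [7] avoid iteration for convex losses, using Talagrand's inequality and local Rademacher averages. Mendelson and Neeman [6], building on work of Bartlett, compare empirical and true square risks up to a remainder depending on $\|f\|_K$. They use Talagrand's inequality on a hierarchy of balls. Yu et al. [11] compare robust estimators with least squares through the first-order condition and integral operators, under source and effective dimension conditions. Hu and Guo [3] treat a distributed correntropy scheme with coefficient regularization. These works can give sharper exponents in their own settings. Our proof needs none of their machinery: its only probabilistic tools are Markov's inequality and a finite union bound.

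To state the results, write $s_+=\max\{s,0\}$ and put

$$b=(1+C_K+3M)^2,\qquad c=b\,(8C_q+8/q+20+2M^2),\qquad a=c\,(3+C_1^{-2}).$$

**Theorem 1.** *Assume (1.2), and let*

$$\tau=c\Big(m^{-\frac1{1+q}}+\frac1m\log\frac2\delta+\frac1{\sigma^2}\Big).$$

*With confidence $1-\delta$, for all $\lambda,\sigma>0$ and every minimizer in (1.1),*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le 3D(\lambda)+\tau+2M^2\Big(\frac\tau\lambda-1\Big)_+.\tag{1.5}$$

The next two theorems follow by substituting parameters into (1.5).

**Theorem 2.** *Assume (1.2).*

(i) *If $\lambda\le M^2$ and (1.4) holds, then with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le3D(\lambda)+3a\frac{M^2}\lambda m^{-\frac1{1+q}}\log\frac2\delta .$$

(ii) *Assume also (1.3). Let $\lambda=m^{-\frac1{(1+q)(1+\beta)}}$, and let $\sigma^2\lambda\to\infty$ as $m\to\infty$. For fixed $\delta$ and all large $m$, with confidence $1-\delta$,*

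$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le(3C_\beta+1)\,m^{-\frac\beta{(1+q)(1+\beta)}}.$$

**Theorem 3.** *Assume (1.2), (1.3) and (1.4). Let $0<\alpha<\frac1{1+q}$ and $\lambda=m^{\alpha-\frac1{1+q}}$. For every $m\ge1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le(3C_\beta+1+2M^2)\Big(a\log\frac2\delta\Big)^{1/\alpha}m^{\alpha\beta-\frac\beta{1+q}}.$$

**Remark 1.** These statements contain Theorems A, B and C.

- The hypotheses of Theorem A imply those of Theorem 2(i). Since $\log\frac2\delta>\frac12$ and $a\ge2$, we obtain Theorem A with $C_2=3a$, and its term $D(\lambda)^2/(\lambda^2\sigma^2)$ is not needed.
- In Theorem B we have $\sigma^2\lambda=\lambda^{\beta-1}\to\infty$. So Theorem 2(ii) applies to that $\sigma$ and to every larger one.
- In Theorem C, condition (1.4) holds with $C_1=\sqrt{\log2}$, even if $\sigma$ is only at least $m^{\frac1{2(1+q)}}$. Theorem 3 then gives Theorem C, because $\alpha\beta\le\alpha$ and $\log\frac2\delta+\log\frac2\alpha>1$.

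Section 2 proves Theorem 1. Section 3 deduces Theorems 2 and 3, and Section 4 discusses other robust losses.

## 2. Estimates for the error bound

We bound the cost of changing the loss, and then the sample error. Each bound contains a multiple of $1+\|f\|_K^2$, which we then set against the penalty.

### 2.1. Reduction to least squares

The inequality $e^s\ge1+s$ gives $\frac u{1+u}\le1-e^{-u}\le u$ for $u\ge0$. Hence

$$\frac{r^2}{1+r^2/\sigma^2}\le l_\sigma(r)\le r^2,\qquad r\in\mathbb R.\tag{2.1}$$

**Lemma 1.** *For every sample, $\lambda\|f_{\mathbf z,\lambda}\|_K^2\le M^2$ and*

$$\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2+\frac{bM^2}{\sigma^2}\big(1+\|f_{\mathbf z,\lambda}\|_K^2\big).$$

*Proof.* By (1.1) and the upper bound in (2.1),

$$\mathcal E^\sigma_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\quad\text{for all }f\in\mathcal H_K.\tag{2.2}$$

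Taking $f=0$ shows that both terms on the left are at most $M^2$. The residuals $r_i=y_i-f_{\mathbf z,\lambda}(x_i)$ satisfy

$$r_i^2\le(M+C_K\|f_{\mathbf z,\lambda}\|_K)^2\le b\,(1+\|f_{\mathbf z,\lambda}\|_K^2).$$

The lower bound in (2.1) says that $r_i^2\le l_\sigma(r_i)+\sigma^{-2}r_i^2\,l_\sigma(r_i)$. Averaging over $i$ and using $\mathcal E^\sigma_{\mathbf z}(f_{\mathbf z,\lambda})\le M^2$, we get

$$\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E^\sigma_{\mathbf z}(f_{\mathbf z,\lambda})+\frac{bM^2}{\sigma^2}\big(1+\|f_{\mathbf z,\lambda}\|_K^2\big).$$

Now apply (2.2) with $f=f_\lambda$. $\square$

### 2.2. Bounding the sample error on the whole space

We apply the classical net and Bernstein-type argument for the square loss (see [1]) after scaling $f$, $f_\rho$ and $y$ by a common factor. Normalizing a function by its penalty is a known device in penalized least squares [9, Chapter 10], and two-sided inequalities of the following kind are central to [6].

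**Lemma 2.** *Assume (1.2). Put $\eta=m^{-\frac1{1+q}}$ and $\varepsilon=b(2C_q+2/q+5)\eta+\frac{2b}m\log\frac2\delta$. With confidence $1-\delta$, every $f\in\mathcal H_K$ satisfies*

$$\Big|\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)-\|f-f_\rho\|_\rho^2\Big|\le\frac12\|f-f_\rho\|_\rho^2+\varepsilon\big(1+\|f\|_K^2\big).\tag{2.3}$$

*Proof.* For a function $g$ on $\mathcal Z$, let $Pg$ be its mean, $P_{\mathbf z}g$ its sample mean, and $\Delta(g)=|P_{\mathbf z}g-Pg|-\frac12Pg$. For $(v,t)\in B_1\times[0,1]$ define

$$g_{v,t}(x,y)=(v(x)-ty)^2-t^2(f_\rho(x)-y)^2=\big(v(x)-tf_\rho(x)\big)\big(v(x)+tf_\rho(x)-2ty\big).$$

Both factors on the right are at most $\sqrt b$ in absolute value, and $\mathbb E(y\mid x)=f_\rho(x)$. So $g=g_{v,t}$ satisfies

$$|g|\le b,\qquad Pg=\|v-tf_\rho\|_\rho^2,\qquad P(g^2)\le b\,Pg.$$

For $t=(1+\|f\|_K^2)^{-1/2}$ and $v=tf$, the inequality $\Delta(g_{v,t})\le\varepsilon$ is exactly (2.3) multiplied by $t^2$. It therefore suffices to prove this inequality for all $(v,t)$ at once.

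First fix $g=g_{v,t}$, and let $\theta=\pm\frac1{2b}$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$Pe^{\theta g}\le1+\theta Pg+\theta^2b\,Pg\le\exp\Big(\theta Pg+\frac{Pg}{4b}\Big).$$

By independence, $\mathbb E\exp\big(m\theta(P_{\mathbf z}g-Pg)-\frac m{4b}Pg\big)\le1$. Adding the two signs gives $\mathbb E\,e^{m\Delta(g)/(2b)}\le2$. By Markov's inequality,

$$\operatorname{Prob}\{\Delta(g)>s\}\le2e^{-ms/(2b)},\qquad s>0.\tag{2.4}$$

Next take the product of a minimal $\eta$-net of $B_1$ with the $\eta$-net $\{\eta,2\eta,\dots,\lfloor1/\eta\rfloor\eta\}$ of $[0,1]$. Its size $N$ satisfies

$$\log N\le C_q\eta^{-q}+\log(1/\eta)\le(C_q+1/q)\eta^{-q}=(C_q+1/q)\,m\eta.$$

By (2.4) and the union bound, with confidence $1-\delta$ all its points $(v',t')$ satisfy

$$\Delta(g_{v',t'})\le\frac{2b}m\log\frac{2N}\delta\le\varepsilon-5b\eta.$$

Given any $(v,t)$, choose such a point with $\|v-v'\|_\infty\le\eta$ and $|t-t'|\le\eta$. The first formula for $g_{v,t}$ gives

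$$\|g_{v,t}-g_{v',t'}\|_\infty\le2(C_K+M)(1+M)\eta+8M^2\eta\le2b\eta.$$

Since $\Delta$ is $\frac52$-Lipschitz for $\|\cdot\|_\infty$, we conclude that $\Delta(g_{v,t})\le\varepsilon$. $\square$

### 2.3. Absorbing the errors in the penalty

**Proof of Theorem 1.** Work on the event of Lemma 2, which does not depend on $\lambda$ or $\sigma$. Put $Q=1+\|f_{\mathbf z,\lambda}\|_K^2+\|f_\lambda\|_K^2$. Apply (2.3) to $f_{\mathbf z,\lambda}$, then Lemma 1, then (2.3) to $f_\lambda$:

$$
\begin{aligned}
\tfrac12\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2
&\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(f_\rho)+\lambda\|f_{\mathbf z,\lambda}\|_K^2+\varepsilon Q\\
&\le\mathcal E_{\mathbf z}(f_\lambda)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\|f_\lambda\|_K^2+(\varepsilon+bM^2\sigma^{-2})Q\\
&\le\tfrac32\|f_\lambda-f_\rho\|_\rho^2+\lambda\|f_\lambda\|_K^2+(2\varepsilon+bM^2\sigma^{-2})Q.
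\end{aligned}
$$

The choice of $c$ ensures that $4\varepsilon+2bM^2\sigma^{-2}\le\tau$. Doubling and rearranging, we obtain

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le3D(\lambda)+\tau+(\tau-\lambda)\big(\|f_{\mathbf z,\lambda}\|_K^2+\|f_\lambda\|_K^2\big).$$

Each squared norm in the last bracket is at most $M^2/\lambda$, by Lemma 1 and by $\lambda\|f_\lambda\|_K^2\le D(\lambda)\le\|f_\rho\|_\rho^2\le M^2$. This gives (1.5). $\square$

## 3. Error rates without iteration

Keep $\eta=m^{-\frac1{1+q}}$ and write $L=\log\frac2\delta$. Since $L>\frac12$ and $1/m\le\eta$, condition (1.4) implies

$$\tau\le c\,(2L\eta+L\eta+C_1^{-2}L\eta)=aL\eta.\tag{3.1}$$

**Proof of Theorem 2.** (i) Since $M^2/\lambda\ge1$, the right side of (1.5) is at most $3D(\lambda)+3M^2\tau/\lambda$. Now use (3.1).

(ii) Here $\eta/\lambda=\lambda^\beta\to0$, so

$$\tau/\lambda\le c\big((1+L)\lambda^\beta+(\sigma^2\lambda)^{-1}\big)\to0.$$

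For large $m$ we thus have $\tau\le\lambda\le\lambda^\beta$, and the right side of (1.5) is at most $(3C_\beta+1)\lambda^\beta$. $\square$

**Proof of Theorem 3.** By (3.1), $\tau/\lambda\le aL\,m^{-\alpha}$. Since $\alpha<1$, we have $(s-1)_+\le s^{1/\alpha}$ for all $s\ge0$. The right side of (1.5) is therefore at most

$$3C_\beta\lambda^\beta+aL\eta+2M^2(aL)^{1/\alpha}m^{-1}.$$

Because $m^{-1}\le\eta\le\lambda\le\lambda^\beta$ and $aL\ge1$, this is at most $(3C_\beta+1+2M^2)(aL)^{1/\alpha}\lambda^\beta$, as claimed. $\square$

**Remark 2.** The loss $\alpha$ in the exponent can be removed. Take $\lambda=3c\,m^{-\frac1{1+q}}$, $\sigma\ge m^{\frac1{2(1+q)}}$ and $\delta=2\exp(-m^{\frac q{1+q}})$. Then $\tau\le\lambda$. Under (1.2) and (1.3), Theorem 1 gives, with confidence $1-\delta$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le3C_\beta\lambda^\beta+\lambda=O\big(m^{-\frac\beta{1+q}}\big).$$

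## 4. Conclusion and future work

The error bounds of [4] follow from one pointwise comparison of losses and one covering argument for the square loss. The correntropy loss enters the estimates only through (2.1), so Theorems 1–3 hold for every continuous loss satisfying (2.1). This covers the three losses that [4, Section 4] proposes for further study. Write $u=r^2/\sigma^2$.

- Huber's loss equals $r^2$ for $|r|\le\sigma$. For $|r|>\sigma$ it equals $2\sigma|r|-\sigma^2$, which lies in $[\sigma^2,r^2]$. So (2.1) holds.
- The Cauchy loss $\sigma^2\log(1+u)$ satisfies (2.1), because $\frac u{1+u}\le\log(1+u)\le u$.
- Tukey's biweight loss, normalized as $\frac{\sigma^2}3\big(1-(1-u)_+^3\big)$, satisfies (2.1) with $\sigma^2/3$ in place of $\sigma^2$, because $1-3u\le(1-u)_+^3\le e^{-3u}\le\frac1{1+3u}$. The theorems hold with the same replacement.

We do not claim that the exponent $\beta/(1+q)$ is minimax optimal. It would be interesting to know whether an equally elementary argument gives sharper exponents, or handles unbounded outputs under a moment condition.
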